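\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\def\cH{\mathcal H}\def\cF{\mathcal F}\def\cB{\mathcal B}\def\cN{\mathcal N}
\def\cG{\mathcal G}\def\cE{\mathcal E}\def\cU{\mathcal U}\def\cC{\mathcal C}
\def\cD{\mathcal D}\def\cZ{\mathcal Z}\def\cP{\mathcal P}
\def\eps{\varepsilon}\def\wh{\widehat}\def\pl{\underline p}\def\pu{\overline p}
\def\bd{{\boldsymbol\delta}}\def\avg{\frac1m\sum_{k=1}^m}

\begin{document}
\title{\bf Transfer Learning for Kernel-based Quantile Regression: Minimax Rates and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning for kernel ridge regression rests on an identity: the regression function of the pooled sources is the average of their regression functions. Conditional quantiles obey no such identity, and this paper determines what that costs. We observe $n_0$ target points and $m$ sources of size $n$, whose quantile functions are within distance $h$ of the target's in a reproducing kernel Hilbert space. Under the usual capacity and smoothness conditions, we find the minimax rate for all $m,n,n_0$ and $h\le1$, up to logarithmic factors. For $n\ge n_0$ it is the rate of mean regression, although pooling followed by debiasing does not attain it. For $n<n_0$ it has two new terms, neither of which decreases with the number of sources. We also find the best rate attainable in polynomial time, up to subpolynomial factors, assuming that learning parity with noise is hard. A convex program attains this rate, and it can be polynomially slower than the minimax rate.
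\end{abstract}

\section{Introduction}
A small target study can often be supplemented by related studies that share its covariate distribution but have different responses. Wang et al.\ (2023) analyze this posterior drift problem in a reproducing kernel Hilbert space (RKHS). They fit kernel ridge regression to the pooled data and then correct the fit on the target sample. If every source regression function is within RKHS distance $h$ of the target's, the squared error is of order
\begin{equation}\label{ls}
N^{-\frac{2r}{2r+\alpha}}+h^{\frac{2\alpha}{1+\alpha}}n_0^{-\frac1{1+\alpha}} .
\end{equation}
Here $N$ is the total sample size, $n_0$ is the target sample size, and $r$ and $\alpha$ are the smoothness and capacity exponents. The bound does not depend on how the data are divided among the sources, so many small studies are as good as one large study. Their paper ends by asking for a theory of other kernel methods, starting with quantile regression.

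The underlying question is whether \eqref{ls} describes transfer learning in general or only the squared loss. For a single task, kernel quantile regression and kernel ridge regression converge at the same rate, so one might expect \eqref{ls} to carry over. We show that it does not, even when all sources are known to be transferable and there is no covariate shift.

\subsection{Our contributions}
Let there be $m$ sources of size $n$, so that $N=n_0+mn$. The rates below all have the form
\[
N^{-\frac{2r}{2r+\alpha}}+\min\Big\{n_0^{-\frac{2r}{2r+\alpha}},\ h^2\,\Gamma\Big\},
\]
where $\Gamma$ measures how much of the discrepancy survives debiasing. For $n\le n_0$ its values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}\hline
Problem & $\Gamma$\\\hline
Mean regression, as in \eqref{ls} & $(1+n_0h^2)^{-\frac1{1+\alpha}}$\\
Quantiles, all estimators & $(1+n_0h^2)^{-\frac12}(1+nh^2)^{-\frac{1-\alpha}{2+2\alpha}}+(1+nh)^{-\frac2{2+\alpha}}$\\
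Quantiles, polynomial time & $(1+nh^2)^{-\frac1{1+\alpha}}$\\\hline
\end{tabular}
\end{center}

\begin{itemize}
\item \textit{Methodology:} We study a convex procedure, J-TKQR, which fits the sources jointly. We then introduce AS-TKQR, which considers every plausible way of aligning the sources and lets the target choose among the resulting pooled fits. The set of these fits has metric entropy bounded independently of $m$.
\item \textit{Statistical limits:} AS-TKQR attains the second row for every bounded kernel satisfying the capacity condition, with no logarithmic loss (Theorem \ref{t:as}). For one fixed such kernel, no estimator does better by more than a logarithmic factor, at any sample sizes (Theorem \ref{t:low}).
\item \textit{Computational limits:} J-TKQR attains the third row (Theorem \ref{t:j}). Improving on it by a power of $N$ in polynomial time would give an efficient algorithm for learning parity with noise (Theorem \ref{t:lpn}).
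\end{itemize}

\subsection{Related works}
Two-step transfer was developed for linear models by Bastani (2021) and Li et al.\ (2022). Quantile versions for sparse linear models are given by Huang et al.\ (2022), Jin et al.\ (2022) and Zhang and Zhu (2025). The closest of these works is Bai et al.\ (2024). Following Li et al.\ (2024), they estimate the target and the contrasts jointly, which removes the similarity conditions on design matrices that pooling needs. Their upper bound involves the minimum of the source and target sizes, while their lower bound has no term caused by small sources. J-TKQR is a kernel version of this joint approach, with the decomposition of Evgeniou and Pontil (2004). For single-task kernel quantile regression, see Steinwart and Christmann (2011).

The source contrasts are incidental parameters. In panel quantile regression their effect on particular estimators is studied by Kato et al.\ (2012), Galvao et al.\ (2020) and Chiang and Wu (2026). Identification in short panels is studied by Rosen (2012) and Khan and Tamer (2026). Those models have scalar individual effects and no target sample. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) prove limits on transfer that come from not knowing which sources are close. Our limits hold when this is known.

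The proofs borrow several ideas. Covering by Gaussian small balls follows Kuelbs and Li (1993). Moment-matched priors follow Lepski et al.\ (1999), and our bound on polynomials over a grid is of the type due to Ehlich and Zeller (1964). Hiding a signal behind a random codeword comes from wiretap coding (Wyner, 1975). Periodic functions of a secret linear form are a known source of cryptographic hardness in learning (Bruna et al., 2021).

\subsection{Paper organization}
Section \ref{s:pre} sets up the model, Section \ref{s:alg} defines the estimators, and Section \ref{s:th} states the results. Section \ref{s:con} discusses what remains open. All proofs are in the Supplemental Material that follows it.

\section{Preliminaries}\label{s:pre}
\subsection{Notation}
Let $\rho$ be the covariate distribution. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\rho)$, and $\|\cdot\|_p$ for the norm of $L_p(\rho)$. The exponents $\alpha\in(0,1)$ and $r\in[\frac12,1]$ and the level $\tau\in(0,1)$ are fixed. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O_P$, may depend on these, on the constants in the assumptions, and on the confidence level. They never depend on $m,n,n_0,h$ or on the particular kernel and distributions.

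\subsection{Reproducing kernel}
Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable RKHS $\cH_K$, whose unit ball is $\cB$. Let $(\mu_j,\psi_j)$ be the positive eigenvalues and the $L_2(\rho)$-orthonormal eigenfunctions of its integral operator $L_K$. Then $\sum_j\mu_j\psi_j(x)^2\le1$ and $\|f\|_\infty\le\|f\|_K$. The effective dimension and the smoothness class are
\[
\cN(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad \cF=\{L_K^rg:\|g\|\le1\}\subset\cB .
\]

\subsection{Multi-source, target model and similarity measure}
We observe independent i.i.d.\ samples of pairs $(x,y)$ from tasks $k=0,\dots,m$. The target $k=0$ has size $n_0$ and each source has size $n$. In every task $x\sim\rho$. The conditional distribution function of $y$ is $F_k(\cdot|x)$, and its $\tau$-quantile is $f_k(x)$. For a known $h\in(0,1]$, the contrasts $\delta_k^*=f_k-f_0$ satisfy
\begin{equation}\label{sim}
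\|\delta_k^*\|_K\le h,\qquad k=1,\dots,m .
\end{equation}
Let $\ell(t)=t(\tau-1\{t\le0\})$. The mean of $\ell(y-g(x))-\ell(y)$ in task $k$ is $R_k(g)$, and its sample mean is $\wh R_k(g)$.

Put $\underline n=n\wedge n_0$ and
\[
\eps^2(t)=t^{-\frac{2r}{2r+\alpha}},\qquad \eta^2(t)=h^2(1+th^2)^{-\frac1{1+\alpha}} .
\]
These are the rates for learning a function in $\cF$ and in $h\cB$, respectively, from $t$ observations. The two new quantities are
\[
A=h^2(1+n_0h^2)^{-\frac12}(1+\underline nh^2)^{-\frac{1-\alpha}{2+2\alpha}},\qquad B=h^2(1+nh)^{-\frac2{2+\alpha}} .
\]
They satisfy $\eta^2(n_0)\le A\le\eta^2(\underline n)$ and $B\le\eta^2(n)$.

\section{Transfer Learning for Kernel Quantile Regression}\label{s:alg}
\subsection{Two-step transfer learning by joint fitting}
To first order, the quantile of a mixture weights its components by their densities. These weights may vary roughly with $x$, so the pooled quantile need not be close to $f_0$ in $\cH_K$. We therefore give each source its own offset.

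\medskip\noindent\textbf{Algorithm 1 (J-TKQR).} Set $\lambda_1=(mn)^{-1/(2r+\alpha)}$.
\begin{enumerate}
\item \emph{Transferring step.} Let $(\wh g,\wh\gamma_1,\dots,\wh\gamma_m)$ minimize
\[
\avg\wh R_k(g+\gamma_k)+\lambda_1\|g\|_K^2
\]
subject to $\|g\|_K\le1$, $\sum_k\gamma_k=0$ and $\|\gamma_k\|_K\le2h\cdot1\{nh^2\ge1\}$.
\item \emph{Debiasing step.} Let $\wh\gamma_0$ minimize $\wh R_0(\wh g+\gamma)$ over $h\cB$. Output $\wh g+\wh\gamma_0$.
\end{enumerate}
The \emph{target-only fit} is the function $\wh g$ obtained by applying Step 1 to the target as a single task. If $mn\le n_0$ or $\eps(n_0)\le\eta(\underline n)$, Algorithm 1 outputs this fit instead.

Both steps can be restricted to the span of the kernel sections at the data, and it is enough to solve them to accuracy $1/N$. Given the Gram matrix, they are convex programs of polynomial size. They do not use $\rho$.

\subsection{Transfer learning by alignment search}
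If the contrasts were known, subtracting them and pooling would give squared error $\eps^2(mn)$. Algorithm 1 learns each contrast only to accuracy $\eta(n)$, and these errors need not average out. The next algorithm keeps every alignment compatible with that accuracy. It is needed only when
\begin{equation}\label{reg}
n<n_0<mn,\quad n_0h^2\ge1,\quad \eps(mn)\le\eta(n),\quad A+B<\eps^2(n_0).
\end{equation}
Let $\zeta=\eps(mn)\vee\sqrt B$ and $\cE=\operatorname{span}\{\psi_j:\mu_j^r>\zeta\}$. We use three finite sets:
\begin{itemize}
\item $\cF_*$ is a minimal $\zeta$-net of $\cF\cap\cE$ in $L_2(\rho)$;
\item $\cU$ is a minimal $\zeta/2$-net of $\{u\in\cE:\|u\|=\zeta\}$;
\item $\cG$ is the dictionary of Lemma \ref{l:dict}, which approximates $h\cB$ to accuracy $C\sqrt B$.
\end{itemize}

\noindent\textbf{Algorithm 2 (AS-TKQR).} If $A+B\ge\eps^2(n_0)$, output the target-only fit. If \eqref{reg} fails for another reason, use Algorithm 1. Otherwise proceed as follows, with constants $c_1,c_2$.
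\begin{enumerate}
\item \emph{Pilot step.} Run the two steps of Algorithm 1 with half of the target sample. Set $\wh\delta_k=\wh\gamma_k-\wh\gamma_0$.
\item \emph{Alignment step.} Let $\wh\cC$ consist of those $f\in\cF_*$ for which some $\bd=(\delta_1,\dots,\delta_m)\in\cG^m$ satisfies
\begin{gather*}
\avg\|\delta_k-\wh\delta_k\|^2\le c_1\eta^2(n),\\
\avg\big\{\wh R_k(f+u+\delta_k)-\wh R_k(f+\delta_k)\big\}\ge-c_1\zeta^2\quad\text{for all }u\in\cU .
\end{gather*}
\item \emph{Selection step.} Take a maximal subset of $\wh\cC$ with pairwise distances greater than $2c_2(\zeta+\sqrt A)$. Output its element of smallest empirical risk on the other half of the target sample, or $0$ if it is empty.
\end{enumerate}
Algorithm 2 uses $\rho$ and an exhaustive search. Its purpose is to locate the statistical limit.

\section{Theoretical Guarantees}\label{s:th}
\begin{assumption}\label{a1}
For all $k$ and $x$, the distribution $F_k(\cdot|x)$ has a density on $[-4,4]$ with values in $[\pl,\pu]$, where $\pl>0$.
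\end{assumption}
\begin{assumption}\label{a2}
For some $Q\ge1$, we have $\cN(\lambda)\le Q\lambda^{-\alpha}$ for all $\lambda>0$.
\end{assumption}
\begin{assumption}\label{a3}
$f_k\in\cF$ for $k=0,\dots,m$.
\end{assumption}
Assumptions \ref{a2} and \ref{a3} are the capacity and smoothness conditions used by Wang et al.\ (2023). Assumption \ref{a1} replaces their moment condition and puts no restriction on the tails. Let $\cP_h(K)$ be the set of target and source distributions satisfying \eqref{sim} and Assumptions \ref{a1} and \ref{a3}. Define
\[
\Psi=\eps^2(N)+\eps^2(n_0)\wedge(A+B),\qquad
\Psi_{\rm poly}=\eps^2(N)+\eps^2(n_0)\wedge\eta^2(\underline n),
\]
where each minimum is taken before the sum. In the lower bounds, $\rho$ is uniform on $[0,1]$. To leave room for perturbations, we also assume there that $3\pl\le\pu$ and $8\pl\le\tau\wedge(1-\tau)$.

\subsection{Optimal convergence rates for AS-TKQR}
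\begin{theorem}[\textbf{Upper bound of AS-TKQR}]\label{t:as}
Let \eqref{sim} and Assumptions \ref{a1}--\ref{a3} hold. For every $\xi\in(0,1)$ there are constants $c_1,c_2,C$ such that Algorithm 2 satisfies $\|\wh f-f_0\|^2\le C\Psi$ with probability at least $1-\xi$.
\end{theorem}

\begin{theorem}[\textbf{Minimax lower bound}]\label{t:low}
There is a kernel $K_1$, depending only on $\alpha$ and satisfying Assumption \ref{a2} with $Q=1$, such that for all $m,n,n_0\ge1$ and $h\in(0,1]$,
\[
\inf_{\wh f}\ \sup_{\cP_h(K_1)}P\Big(\|\wh f-f_0\|^2\ge c(\log2N)^{-C}\Psi\Big)\ge\frac12 .
\]
The estimator may depend on $K_1$, $\rho$ and all the parameters of the class.
\end{theorem}

For $n\ge n_0$ we have $A+B\asymp\eta^2(n_0)$, as in mean regression. For $n<n_0$ the two terms have different origins.

The term $A$ is the cost of choosing an alignment. Although the alignments form an $m$-fold product, the pooled score is an average over sources, so its possible values have the Gaussian width of a single source. The pooled quantile depends nonlinearly on the score. We pass from one to the other by quantizing a gradient iteration (Lemma \ref{l:ent}).

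The term $B$ comes from contrasts that a source cannot resolve. The capacity condition allows $d$ degrees of freedom of amplitude $hd^{-1/2}$ on a set of measure $d^{1-1/\alpha}$. About $nhd^{1/2-1/\alpha}$ responses per source fall in a band of that amplitude over that set. Once this count is below $d$, the source cannot tell a change in its own density from a change in $f_0$. Equating the two gives $h^2d^{-1/\alpha}\asymp B$.

\subsection{Optimal polynomial-time rates for J-TKQR}
\begin{theorem}[\textbf{Upper bound of J-TKQR}]\label{t:j}
Under \eqref{sim} and Assumptions \ref{a1}--\ref{a3}, Algorithm 1 satisfies $\|\wh f-f_0\|^2=O_P(\Psi_{\rm poly})$.
\end{theorem}

The matching lower bound uses the standard assumption on learning parity with noise (LPN; Blum et al., 1993).

\begin{assumption}\label{lpn}
Let $s$ be uniform on $\mathbb F_2^L$. Given $s$, a sample is $(a,\,a^\top s+e)$, with $a$ uniform on $\mathbb F_2^L$ and $e\sim{\rm Bernoulli}(1/4)$ independent. Every polynomial-size circuit family has advantage negligible in $L$ in distinguishing polynomially many such samples from uniform ones.
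\end{assumption}

An estimator has \emph{size} $S$ if a randomized circuit of size $S$ computes $\wh f(x)$ from binary digits of the data and of $x$.

\begin{theorem}[\textbf{Computational lower bound}]\label{t:lpn}
Let Assumption \ref{lpn} hold. There is an explicit kernel $K_2$, depending only on $\alpha$ and satisfying Assumption \ref{a2} with $Q=1$, with the following property. For any $\iota,C_0>0$ and all sufficiently large $N$, uniformly over $(m,n,n_0,h)$ with $n_0+mn=N$, every estimator of size $N^{C_0}$ satisfies
\[
\sup_{\cP_h(K_2)}P\Big(\|\wh f-f_0\|^2\ge N^{-\iota}\Psi_{\rm poly}\Big)\ge\frac12 .
\]
\end{theorem}

\begin{remark}
The gaps are polynomial. For $r=\alpha=1/2$, the squared errors have the following orders.
\begin{center}\upshape
\begin{tabular}{lcccc}\hline
$(m,n_0,h)$ & Target only & $\Psi_{\rm poly}$ & $\Psi$ & Mean regression\\\hline
$(n,\,n^{3/2},\,n^{-1/2})$ & $n^{-1}$ & $n^{-1}$ & $n^{-5/4}$ & $n^{-4/3}$\\
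$(n^3,\,n^3,\,n^{-1})$ & $n^{-2}$ & $n^{-2}$ & $n^{-2}$ & $n^{-8/3}$\\\hline
\end{tabular}
\end{center}
In the first row, the sources improve the exponent for quantiles, but not in polynomial time. In the second row, they improve it for means and cannot improve it for quantiles at all.
\end{remark}

\subsection{Smooth densities}
Smoothness of the densities restores neither the pooling algorithm nor the rate \eqref{ls}. Fix an integer $\beta\ge1$. Let $\cP_h^\beta(K)$ be the subclass in which the first $\beta$ derivatives of the densities on $[-4,4]$ are bounded by a sufficiently large constant. Constants may now depend on $\beta$.

\begin{proposition}\label{p:smooth}
(i) Let $K$ be a periodic Sobolev kernel, with trigonometric eigenfunctions and $\mu_j\asymp j^{-1/\alpha}$, and let $m=2$. Suppose that $\wh f$ uses only the target sample and the exact mixture of the two source distributions. Then for some element of $\cP^\beta_h(K)$,
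\[
\|\wh f-f_0\|^2\ge c\{\eps^2(n_0)\wedge h^2\}
\]
with probability at least $1/2$. For $n=1$ and any $m$, this holds for every estimator.

(ii) If $nh\le1$, Theorem \ref{t:low} holds over $\cP_h^\beta(K_1)$ with $\Psi$ replaced by $\eps^2(n_0)\wedge h^{2+2\beta}$.
\end{proposition}
For $r=1/2$, $\eps^2(n_0)=h^{2+2\beta}$ and $m$ a large power of $1/h$, the bound in (ii) exceeds \eqref{ls} by the factor $h^{-2\alpha/(1+\alpha)}$, up to logarithms.

\section{Conclusion}\label{s:con}
For conditional means, the value of transferable sources depends on their total size. For conditional quantiles it also depends on their individual sizes and on the computation available. We have determined both dependences for sources of equal size. The rates are sharp over the class of kernels allowed by Assumption \ref{a2}, and the kernels $K_1$ and $K_2$ are built for this purpose. For a particular kernel such as a Sobolev kernel, or for smooth densities, the exact rate when $1\ll n\ll n_0$ remains open.

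\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplemental Material}

\section{Proof of Theorem \ref{t:j}}
The conditional risk at the value $t$ has derivative $F_k(t|x)-\tau$. Hence, for $\|g\|_\infty\le4$,
\begin{equation}\label{curv}
\tfrac12\pl\|g-f_k\|^2\le R_k(g)-R_k(f_k)\le\tfrac12\pu\|g-f_k\|^2 .
\end{equation}
For independent $x_i\sim\rho$ and Rademacher signs $e_i$, Hilbert space duality gives
\begin{equation}\label{rad}
E\sup_{\|g\|^2+\lambda\|g\|_K^2\le1}\Big|\frac1t\sum_{i=1}^te_ig(x_i)\Big|^2=\frac{\cN(\lambda)}t .
\end{equation}

\begin{lemma}\label{l:cvx}
Let $\wh\Phi$ be a random convex function on a convex set containing $0$, with $\wh\Phi(0)=0$ and mean $\Phi$. Let $|\cdot|$ be a seminorm and $s>0$. Suppose that $\Phi(u)\ge c|u|^2-Cs^2$, and that $E\sup_{|u|\le t}|\wh\Phi(u)-\Phi(u)|\le Cts$ for all $t\ge s$. Then $\wh\Phi(\wh u)\le s^2$ implies $|\wh u|=O_P(s)$.
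\end{lemma}
\begin{proof}
If $|\wh u|>t$, convexity gives a point $u$ with $|u|=t$ and $\wh\Phi(u)\le s^2$. The supremum is then at least $ct^2/2$ once $t/s$ is large. By Markov's inequality this has probability $O(s/t)$.
\end{proof}

\emph{Transferring step.} Let $\bar f=\avg f_k\in\cF$ and $g^*=(L_K+\lambda_1I)^{-1}L_K\bar f$. Then
\[
\|g^*\|_K\le1,\qquad\|g^*-\bar f\|\le\lambda_1^r=\eps(mn),\qquad\lambda_1\langle g^*,u\rangle_K=\langle\bar f-g^*,u\rangle .
\]
Let $\gamma_k^*=(f_k-\bar f)1\{nh^2\ge1\}$ and $s=\eps(mn)+\eta(n)$. The point $(g^*,\gamma^*)$ is feasible. Also $\|g^*+\gamma_k^*-f_k\|\lesssim s$, since $\eta(n)\asymp h$ when $nh^2<1$.

Let $\wh\Phi$ be the increment of the objective in the variables $u=g-g^*$ and $u_k=\gamma_k-\gamma_k^*$. Use the seminorm whose square is
\[
\|u\|^2+\lambda_1\|u\|_K^2+\avg\|u_k\|^2 .
\]
Since $\sum_ku_k=0$, we have $\avg\|u+u_k\|^2=\|u\|^2+\avg\|u_k\|^2$. Together with \eqref{curv} and the properties of $g^*$, this gives the first hypothesis of Lemma \ref{l:cvx}.

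For the second hypothesis, take $\lambda=\eta^2(n)/h^2$. Symmetrization, contraction, Cauchy--Schwarz over $k$ and \eqref{rad} bound the expected supremum by a constant times
\[
t\sqrt{\frac{\cN(\lambda_1)}{mn}}+1\{nh^2\ge1\}\big(t+4h\sqrt\lambda\big)\sqrt{\frac{\cN(\lambda)}n}\lesssim ts .
\]
Therefore
\begin{equation}\label{pil1}
\|\wh g-\bar f\|^2+\avg\|\wh\gamma_k-(f_k-\bar f)\|^2=O_P\big(\eps^2(mn)+\eta^2(n)\big).
\end{equation}
The same argument without offsets shows that the target-only fit has squared error $O_P(\eps^2(n_0))$.

\emph{Debiasing step.} We claim that
\begin{equation}\label{pil2}
\|\wh\gamma_0-(f_0-\bar f)\|=O_P\big(\eps(mn)+\eta(\underline n)\big).
\end{equation}
If $n_0h^2<1$, the left side is at most $2h\lesssim\eta(n_0)$. Otherwise, condition on the sources and apply Lemma \ref{l:cvx} around $f_0-\bar f\in h\cB$. Use the norm $\|\cdot\|$, the scale $s=\|\wh g-\bar f\|+\eta(n_0)+N^{-1/2}$, and \eqref{rad} with $\lambda=\eta^2(n_0)/h^2$. This proves \eqref{pil2}. The theorem follows from \eqref{pil1}, \eqref{pil2} and the rule for using the target-only fit. \qed

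\section{Proof of Theorem \ref{t:as}}
If $A+B\ge\eps^2(n_0)$, the target-only fit suffices. If another condition in \eqref{reg} fails, then $\Psi_{\rm poly}\lesssim\Psi$ and Theorem \ref{t:j} applies. So assume \eqref{reg}, and write $\eta=\eta(n)$. Then $\zeta\le\eta\le1$.

We will use the bound
\begin{equation}\label{logdet}
\sum_j\log(1+\mu_j/\lambda)=\int_\lambda^\infty\cN(t)\frac{dt}t\le\frac Q\alpha\lambda^{-\alpha}.
\end{equation}
Take $\lambda=\zeta^{1/r}$. Then $\dim\cE\le2\cN(\lambda)$, and volume comparison gives $|\cU|\le5^{\dim\cE}$ and $|\cF_*|\le\prod_{\mu_j>\lambda}(3\mu_j^r/\zeta)$. Hence
\begin{equation}\label{card}
|\cU|\,|\cF_*|\le\exp(C\zeta^{-\alpha/r})\le\exp(Cmn\zeta^2).
\end{equation}
Every $u\in\cU$ has $\|u\|_\infty\le\|u\|_K\le\zeta\lambda^{-1/2}\le1$. Let $\Pi$ be the orthogonal projection onto $\cE$. Since $\|f_0-\Pi f_0\|\le\zeta$, some $f^\circ\in\cF_*$ satisfies $\|f^\circ-f_0\|\le2\zeta$.

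\subsection{A dictionary with uniformly small increments}
Define $J\ge0$ by $2^J\le(1+nh)^{2\alpha/(2+\alpha)}<2^{J+1}$. Put
\[
a_j=h2^{-j/(2\alpha)},\qquad b_j=h2^{-j/2},\qquad t_j=b_j2^{(J-j)/4}.
\]
Then $a_J^2\asymp B$. If $J\ge1$, then $nh\ge1$, and so
\begin{equation}\label{tj}
t_j2^j/n\lesssim2^{-(J-j)/4}B\qquad(1\le j\le J).
\end{equation}

\begin{lemma}\label{l:dict}
To each $\gamma\in h\cB$ one can assign functions $\gamma^{[0]}=0,\gamma^{[1]},\dots,\gamma^{[J]}$, all bounded by $h$, such that
\[
\|\gamma^{[j]}-\gamma^{[j-1]}\|_\infty\le t_j,\qquad\|\gamma-\gamma^{[J]}\|\le C\sqrt B,
\]
and the pair $(\gamma^{[j-1]},\gamma^{[j]})$ takes at most $\exp(C2^j)$ values. We set $\cG=\{\gamma^{[J]}:\gamma\in h\cB\}$.
\end{lemma}
\begin{proof}
Let $p=10+4/\alpha$. Fix $j\ge1$, put $d=2^j$ and $\lambda=d^{-1/\alpha}$, and define the norm
\[
|g|_j=\max\big\{\|g\|/a_j,\ \|g\|_p/(a_j^2b_j^{p-2})^{1/p}\big\}.
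\]
With independent standard normal $G_i$, let $\mathbb P$ be the law of $b_j\sum_i\sqrt{\mu_i}\,G_i\psi_i$, and let
\[
Z=b_j\sum_i\sqrt{\frac{\mu_i\lambda}{\mu_i+\lambda}}\,G_i\psi_i .
\]
The variance of $Z(x)$ is at most $b_j^2$, and its $\rho$-average is $b_j^2\lambda\cN(\lambda)\le Qa_j^2$. Thus $E|Z|_j\le C_1$ for a constant $C_1$.

For $\gamma\in h\cB$, the Kullback--Leibler divergence of the law of $\gamma+Z$ from $\mathbb P$ is at most $d/2+\frac12\sum_i\log(1+\mu_i/\lambda)$. By \eqref{logdet} this is $O(d)$. The $|\cdot|_j$-ball of radius $2C_1$ about $\gamma$ has probability at least $1/2$ under the first law, hence at least $e^{-Cd}$ under $\mathbb P$. Counting disjoint balls shows that $h\cB$ has a $4C_1$-net for $|\cdot|_j$ of size at most $e^{Cd}$.

Let $\gamma_{(j)}$ be a nearest point of this net, let $\gamma_{(0)}=0$, and put $l_j=\gamma_{(j)}-\gamma_{(j-1)}$. Then $\|l_j\|_p^p\lesssim a_j^2b_j^{p-2}$. Write $[\cdot]_t$ for truncation to $[-t,t]$, and define
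\[
\gamma^{[j]}=\Big[\sum_{i=1}^j[l_i]_{t_i}\Big]_h .
\]
The increment and counting claims are immediate. Also,
\[
\|l_i-[l_i]_{t_i}\|\le t_i^{1-p/2}\|l_i\|_p^{p/2}\lesssim a_i2^{-(J-i)(p-2)/8}=a_J2^{-(J-i)} .
\]
Summing over $i$ and using $|\gamma|\le h$ gives $\|\gamma-\gamma^{[J]}\|\lesssim a_J$.
\end{proof}

\begin{lemma}\label{l:dev}
Let $X(f,u,\bd)=\avg\{(\wh R_k-R_k)(f+u+\delta_k)-(\wh R_k-R_k)(f+\delta_k)\}$. The maximum of $|X|$ over $\cF_*\times\cU\times\cG^m$ is $O_P(\zeta^2)$.
\end{lemma}
\begin{proof}
Fix $f$ and $u$. At a point $x$, changing the offset from $t'$ to $t$ changes the loss difference by
\[
\int_0^{u(x)}\big(1\{y\le f(x)+t+z\}-1\{y\le f(x)+t'+z\}\big)\,dz .
\]
The absolute value of this integral is at most $|t-t'|$ and has conditional mean at most $\pu|u(x)||t-t'|$. It is also at most $|u(x)|$. So the increment from $\gamma^{[j-1]}$ to $\gamma^{[j]}$ is bounded by $t_j$ and has second moment at most $\pu t_j\zeta^2$.

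The maximum over $\bd$ separates over the sources, and $EX(f,u,0)=0$. Apply Bernstein's maximal inequality to each source at each level $j$. For either sign, \eqref{tj} gives
\[
E\max_\bd\{\pm X(f,u,\bd)\}\lesssim\sum_{j=1}^J\Big(\zeta\sqrt{t_j2^j/n}+t_j2^j/n\Big)\lesssim\zeta\sqrt B+B\lesssim\zeta^2 .
\]

Talagrand's inequality (Klein and Rio, 2005) has the following consequence. Let $Y$ be a maximum of averages of $t$ independent centered terms, each bounded by $2$ and of variance at most $\zeta^2$. Then $Y\le2EY+C(\zeta\sqrt{z/t}+z/t)$ with probability at least $1-e^{-z}$. Use this with $t=mn$ and $z$ a large multiple of $mn\zeta^2\ge1$. A union bound based on \eqref{card} finishes the proof.
\end{proof}

\subsection{The entropy of the aligned fits}
Define the pooled score
\[
S_\bd(g)(x)=\avg\big\{F_k(g(x)+\delta_k(x)\,|\,x)-\tau\big\}.
\]
For a constant $C_2$, consider the deterministic sets
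\begin{align*}
\cD&=\Big\{\bd\in(h\cB)^m:\avg\|\delta_k-\delta_k^*\|^2\le C_2\eta^2\Big\},\\
\cC&=\big\{f\in\cF\cap\cE:\|\Pi S_\bd(f)\|\le C_2\zeta\text{ for some }\bd\in\cD\big\}.
\end{align*}

\begin{lemma}\label{l:ent}
Let $W=h(1+nh^2)^{-\frac{1-\alpha}{2+2\alpha}}$. For $t\ge4C_2\zeta/\pl$, the set $\cC$ is covered by $\exp(CW^2/t^2)$ balls of radius $t$.
\end{lemma}
\begin{proof}
\emph{Step 1: the scores at a fixed function.} Fix $g\in\cF\cap\cE$, and let $\mathbb W$ be the isonormal Gaussian process on $L_2(\rho)$. The map
\[
\Lambda_k(\gamma)=F_k(g+\delta_k^*+\gamma\,|\,\cdot)-F_k(g+\delta_k^*\,|\,\cdot)
\]
is $\pu$-Lipschitz in $L_2(\rho)$ on $2h\cB$. For every $\theta>0$,
\[
E\sup_{\bd\in\cD}\mathbb W(S_\bd(g))\le\theta C_2\eta^2+\avg E\sup_{\gamma\in2h\cB}\big\{\mathbb W(\Lambda_k(\gamma))-\theta\|\gamma\|^2\big\}.
\]
By the Sudakov--Fernique inequality, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). We may therefore replace $\Lambda_k(\gamma)$ by $\pu\gamma$.

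Now add $\theta\lambda(4h^2-\|\gamma\|_K^2)\ge0$ and maximize over all $\gamma$. This bounds each summand by $4\theta\lambda h^2+\pu^2\cN(\lambda)/(4\theta)$. With $\lambda=\eta^2/h^2$ and $\theta=\lambda^{-\alpha/2}/\eta$, the total is at most $C\eta\lambda^{-\alpha/2}=CW$. By Sudakov's minoration, $\{\Pi S_\bd(g):\bd\in\cD\}$ has an $s$-net of size at most $\exp(CW^2/s^2)$ for every $s>0$.

\emph{Step 2: a quantized gradient iteration.} Let $\kappa=\pl/\pu$ and $s_i=(1-\kappa/2)^i$. Build a tree with root $0$. A node $g$ at depth $i$ has one child for each point $z$ of a $\pl s_i/4$-net from Step 1. That child $g'$ is the metric projection of $g-z/\pu$ onto the convex set $\cF\cap\cE$.

Let $f\in\cC$, with witness $\bd$. It is within $s_0=1$ of the root. Suppose that $\|g-f\|\le s_i$ for a node $g$ at depth $i$, where $s_i\ge t$. By Assumption \ref{a1}, $S_\bd(g)-S_\bd(f)$ equals $g-f$ times a function with values in $[\pl,\pu]$. Since $g-f\in\cE$,
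\[
\big\|g-f-\Pi\{S_\bd(g)-S_\bd(f)\}/\pu\big\|\le(1-\kappa)s_i .
\]
Choose $z$ nearest to $\Pi S_\bd(g)$. Metric projection is nonexpansive, so
\[
\|g'-f\|\le(1-\kappa)s_i+C_2\zeta/\pu+\kappa s_i/4\le s_{i+1}.
\]
Stop at the first depth where $s_i\le t$. The nodes at that depth form the required cover. The logarithm of their number is at most $C\sum_{i:s_i>t}W^2/s_i^2\lesssim W^2/t^2$.
\end{proof}

\subsection{Completion of the proof}
By \eqref{pil1}, \eqref{pil2} and Lemma \ref{l:dev}, with probability at least $1-\xi/2$ we have
\[
\avg\|\wh\delta_k-\delta_k^*\|^2\le C\eta^2\qquad\text{and}\qquad\max|X|\le C\zeta^2 .
\]
We work on this event.

First, $f^\circ\in\wh\cC$ if $c_1$ is large. To see this, take $\delta_k=(\delta_k^*)^{[J]}$. The first constraint holds because $B\le\eta^2$. Also $\|S_\bd(f^\circ)\|\le\pu(2\zeta+C\sqrt B)\lesssim\zeta$. By convexity, the population risk increment in direction $u$ is at least $\langle S_\bd(f^\circ),u\rangle\ge-C\zeta^2$. This gives the second constraint.

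Second, $\wh\cC\subset\cC$ if $C_2$ is large given $c_1$. Let $f\in\wh\cC$, with witness $\bd$. Its population risk increment is at least $-C\zeta^2$ and at most $\langle S_\bd(f),u\rangle+\pu\zeta^2/2$. If $\cE\ne\{0\}$, some $u\in\cU$ has $\langle S_\bd(f),u\rangle\le-\zeta\|\Pi S_\bd(f)\|/2$. In every case, then, $\|\Pi S_\bd(f)\|\lesssim\zeta$. Replacing each $\delta_k$ by an element of $h\cB$ within $C\sqrt B$ of it gives a witness in $\cD$.

Finally, let $t=c_2(\zeta+\sqrt A)$ with $c_2\ge4C_2/\pl$. Under \eqref{reg}, $W^2\asymp n_0A^2$ and $n_0A\ge n_0\eta^2(n_0)\ge1/2$. By Lemma \ref{l:ent}, the set in the selection step has at most $\exp(Cn_0A)$ elements. One of them is within $2t+2\zeta$ of $f_0$.

This set is independent of the second half of the target sample. On that half, Bernstein's inequality and a union bound give, with probability at least $1-\xi/2$,
\[
|(\wh R_0-R_0)(f)-(\wh R_0-R_0)(f_0)|\le C\big(\sqrt A\,\|f-f_0\|+A\big)
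\]
for all its elements $f$. By \eqref{curv}, $\|\wh f-f_0\|^2\lesssim\zeta^2+A\asymp\Psi$. \qed

\section{Constructions for the lower bounds}\label{s:cons}
\subsection{Response distributions and a decoding test}
Let $p_0=2\pl\le1/8$ and $\varphi=1_{[1,2]}-1_{[-2,-1]}$. Let $|c|\le1/2$, and let $g$ be $1/2$-Lipschitz and supported in $[-1,1]$. Define $P[g,c]$ to have density
\[
p_0\{1+g'(y)+c\varphi(y)\}\quad\text{on }[-4,4],
\]
together with masses $\tau-4p_0$ at $-5$ and $1-\tau-4p_0$ at $5$. This distribution satisfies Assumption \ref{a1} and is affine in $(g,c)$. On $[-1,1]$ its distribution function is $\tau+p_0\{y+g(y)-c\}$. Hence
\begin{equation}\label{quant}
t\in[-1,1]\text{ is the $\tau$-quantile of }P[g,c]\iff t+g(t)=c .
\end{equation}
The divergence of $P[0,c]$ from $P[0,0]$ is at most $c^2$.

Consider targets $v=\nu\sum_{i=1}^D\sigma_i1_{I_i}$, where the $I_i$ are disjoint sets of equal measure, $D\ge200$, and $\sigma$ is uniform on $\{\pm1\}^D$. The target responses have law $P[0,v(x)]$. So $t$ such observations carry mutual information at most $t\|v\|^2$ about $\sigma$.

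The \emph{decoding test} evaluates $\wh f$ at one uniform point of each $I_i$. It accepts if at most $D/4$ of the resulting signs differ from $\sigma$. It has two properties.
\begin{itemize}
\item[(T1)] If $\|\wh f-v\|^2\le\|v\|^2/100$, it accepts with probability at least $0.96$. This is Markov's inequality.
\item[(T2)] If the data carry information at most $D/200$ about $\sigma$, it accepts with probability at most $0.1$. Indeed, a Hamming ball of radius $D/4$ has mass at most $e^{-D/8}$, so Fano's inequality gives the bound $8(D/200+\log2)/D$.
\end{itemize}

\subsection{The two kernels}
A \emph{cell} is a finite set $\cZ$ with the uniform distribution. It is divided into $M$ groups of equal size, and each point carries a label $\phi_z\in\{0,\dots,q-1\}^V$. Cells depend on an integer $L$. We put $H=8Vq^2$ and require $4H^2\le M\le2^L$. There are two types.

\emph{Code cells.} Here $V=10L^2$, $q$ is a prime in $[4L^2,8L^2]$, and each group is a single point. The labels satisfy $E_z\phi_z\phi_z^\top\succeq I/8$. Writing $|\cdot|_0$ for the number of nonzero entries, they also satisfy
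\begin{equation}\label{code}
\Big|\sum_za_z\phi_z\bmod q\Big|_0>L\quad\text{for all }a\in\mathbb F_q^{\cZ}\text{ with }1\le|a|_0\le2L .
\end{equation}
Such labels exist. If they are drawn independently and uniformly, \eqref{code} fails with probability at most $(Mq)^{2L}(Vq)^Lq^{-V}\le q^{-3L^2}$. The second moment matrix has mean at least $I/4$ and mean squared Frobenius error at most $V^2q^4/M\le1/256$. So the matrix condition fails with probability at most $1/4$.

\emph{Parity cells.} Here $V=2L$, $q=2$ and $\cZ=\{1,\dots,M\}\times\{0,1\}^V$. The two coordinates are the group and the label. In this case $E_z\phi_z\phi_z^\top=(I+\mathbf 1\mathbf 1^\top)/4$.

In either type, let $E_1$ be the space of linear functions of the label. Let $E_2$ be the sum of $E_1$ and the functions of the group. Let $\kappa_1,\kappa_2$ be the kernels of the orthogonal projections onto these spaces in $L_2(\cZ)$. Then $\kappa_1(z,z)\le H$ and $\kappa_2(z,z)\le M+V$.

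A \emph{block} $(L,d,M)$ consists of $d$ copies of a cell, where $d\le2^L$ and $M$ are powers of two. Each copy has measure $\varpi=(H^5d)^{-1/\alpha}$. There are at most $H^2$ blocks for each $L$, so all the blocks of one type have total measure below $1$. Place them in $[0,1]$ in order of $L$, representing each point by an interval. Within each cell set
\[
K=\frac{\kappa_1+M^{-1/\alpha}\kappa_2}{2H},
\]
and set $K=0$ elsewhere. Code cells give $K_1$ and parity cells give $K_2$. On blocks of index $L$, the kernel $K_2$ can be evaluated in time polynomial in $L$ and the precision.

We have $K(x,x)\le1$. In each cell, $E_1$ and $E_2$ are invariant under $L_K$, and
\begin{equation}\label{eig}
L_K\succeq\frac{\varpi}{2H}\ \text{ on }E_1,\qquad L_K\succeq\frac{\varpi M^{-1/\alpha}}{2H}\ \text{ on }E_2 .
\end{equation}
A block contributes at most $d(V+1)\varpi^\alpha\le H^{-4}$ to $\sum_j\mu_j^\alpha$. Hence $\cN(\lambda)\le\lambda^{-\alpha}\sum_j\mu_j^\alpha\le\lambda^{-\alpha}$.

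\subsection{Random sources}
\begin{lemma}\label{l:mom}
Let $q\ge4L^2$ and $|\theta|\le1/q$. There is a law $\mathsf p_\theta$ on $\{0,\dots,q-1\}$ with the following properties. If $U\sim\mathsf p_\theta$, then $U+\theta$ has the same first $L$ moments as the uniform law on that set. The $\chi^2$ divergence of $\mathsf p_\theta$ from the uniform law is at most $q\theta^2$.
\end{lemma}
\begin{proof}
Let $G$ be a polynomial of degree at most $L$, and let $G_*$ be the maximum of $|G|$ on the grid. On $[-1,q]$, the Markov brothers' inequality gives $\sup|G'|\le\frac12\sup|G|\le\frac12(G_*+\sup|G'|)$. So $\sup|G'|\le G_*$.

Hence the functional $G\mapsto q^{-1}\sum_{i=0}^{q-1}\{G(i-\theta)-G(i)\}$ is bounded by $|\theta|G_*$. By the Hahn--Banach theorem it is represented by a signed measure on the grid, with total mass $0$ and $\ell_1$ norm at most $|\theta|$. Adding this measure to the uniform law gives $\mathsf p_\theta$.
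\end{proof}

Fix a block. Let $v$ take the values $\pm\nu$ on its $D=dM$ groups, and let $\sigma_z$ be its sign at the point $z$. Thus $\|v\|^2=d\varpi\nu^2$. For $w\ge4\nu$, set
\[
\omega=Vq^2w,\qquad\theta=4q\nu/w .
\]
For $b\in\mathbb F_q$, define
\[
g_b(y)=\frac w{4q}\big((i+b)\bmod q\big)\quad\text{when }|y-iw|\le w/4,\quad i=0,\dots,Vq^2-1 .
\]
Set $g_b=0$ outside $(-3w/4,\ \omega-w/4)$, and interpolate linearly. This function is $1/2$-Lipschitz.

Independently for each source and each cell of the block, draw a secret $s$ uniformly from $\{0,\dots,q-1\}^V$. Given values $U_z\in\{0,\dots,q-1\}$, put
\begin{equation}\label{bc}
b_z=(U_z-\phi_z^\top s)\bmod q,\qquad c_z=w\phi_z^\top s+\frac w{4q}(U_z+\theta\sigma_z).
\end{equation}
By \eqref{quant}, the $\tau$-quantile of $P[g_{b_z},c_z]$ is $\nu\sigma_z+w\phi_z^\top s$, whatever the value of $U_z$.
\begin{itemize}
\item In a code cell, draw the $U_z\sim\mathsf p_{\theta\sigma_z}$ independently, once per source. The response law at $z$ is $P[g_{b_z},c_z]$.
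\item In a parity cell, the response law at $z$ is the average of $P[g_{b_z},c_z]$ over $U_z\sim{\rm Bernoulli}(\frac12-\theta\sigma_z)$. It has the same quantile.
\end{itemize}
Outside the block, use $P[0,0]$. The contrast of each source lies in $E_1$ on every cell and is bounded by $\omega$.

Let $T_0=2n\varpi+V$ and $T_1=2n\varpi\omega+V$. We need
\begin{gather}
2Hd\omega^2\le h^2,\qquad\sqrt{d\varpi}\,\omega\le\frac12\Big(\frac\varpi{2H}\Big)^r,\qquad\|v\|\le\frac12\Big(\frac{\varpi M^{-1/\alpha}}{2H}\Big)^r,\label{C1}\\
n_0\|v\|^2\le dM/200,\qquad qT_0\omega^2\le1,\qquad2q\theta\le1,\label{C2}
\end{gather}
and, for code cells only,
\begin{equation}\label{C3}
q\theta^2(M\wedge T_1)\le1 .
\end{equation}
By \eqref{eig} and \eqref{C1}, every realization of the construction belongs to $\cP_h(K)$.

\subsection{Choice of parameters}\label{s:par}
Take any $L$ with $2^L\ge8H^2N$. Suppose that real numbers $1\le d_0\le D_0\le N$ and $0<\Delta_0\le\Delta_1$ satisfy
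\begin{equation}\label{I1}
\Delta_1^2\le h^2d_0^{-1/\alpha}\wedge d_0^{-2r/\alpha}\wedge\frac{d_0}n,\qquad\Delta_0^2\le D_0^{-2r/\alpha}\wedge\frac{D_0}{n_0}.
\end{equation}
Choose powers of two $d\in[d_0,2d_0)$ and $M\in[4H^2D_0/d_0,\ 8H^2D_0/d_0)$. For a large constant $a$, set
\[
w=H^{-a}\Delta_1d^{(1/\alpha-1)/2},\qquad\nu=H^{-2a}\Delta_0d^{(1/\alpha-1)/2}.
\]
Then
\begin{gather*}
dw^2\le2^{1/\alpha}H^{-2a}h^2,\qquad d\varpi w^2\le H^{-2a}\Delta_1^2,\qquad n\varpi w^2\le H^{-2a},\\
\|v\|^2=H^{-5/\alpha-4a}\Delta_0^2,\qquad\theta=4qH^{-a}\Delta_0/\Delta_1 .
\end{gather*}
The last two right sides in \eqref{C1} are at least $H^{-C}d_0^{-r/\alpha}$ and $H^{-C}D_0^{-r/\alpha}$, with $C$ independent of $a$. Since $\omega\le Hw$, conditions \eqref{C1} and \eqref{C2} hold for large $a$. Condition \eqref{C3} also holds if
\begin{equation}\label{I2}
\Delta_0^2D_0\le\Delta_1^2d_0\qquad\text{or}\qquad nh\le d_0^{1/\alpha+1/2}.
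\end{equation}
The first alternative gives $\theta^2M\le H^{C-2a}$. The second gives $n\varpi\omega\le1$, so that $T_1\le V+2$.

\emph{Two elementary bounds.} For either kernel, every estimator has squared error at least $H^{-C}\Delta_0^2$, with probability at least $1/2$ under some distribution in the class, in each of the following cases.
\begin{itemize}
\item $\Delta_0=\eps(N)$. Take $D_0=N\Delta_0^2$ and give every task the law $P[0,v]$.
\item $\Delta_0=\eps(n_0)\wedge\eta(n_0)$. Take $D_0=1\vee n_0\Delta_0^2$ and give the sources the law $P[0,0]$.
\end{itemize}
In both cases use $d_0=1$, with $M$ and $\nu$ as above. We have $\Delta_0\le D_0^{-r/\alpha}$, and in the second case also $\Delta_0^2\le h^2D_0^{-1/\alpha}$. Membership in $\cP_h(K)$ follows from \eqref{eig}, and the bound follows from (T1) and (T2).

\emph{The remaining terms.} For each row below, let $\Delta_0^2=\eps^2(n_0)\wedge Y$ and $D_0=n_0\Delta_0^2$.
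\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}\hline
$Y$ & $d_0$ & $\Delta_1^2$\\\hline
$A$, for $n<n_0$ & $(1+nh^2)^{\alpha/(1+\alpha)}$ & $\Delta_0^2D_0/d_0$\\
$B$ & $(1+nh)^{2\alpha/(2+\alpha)}$ & $\Delta_0^2$\\
$\eta^2(n)$ & $(1+nh^2)^{\alpha/(1+\alpha)}$ & $\Delta_0^2$\\\hline
\end{tabular}
\end{center}
In every row, $Y\le h^2d_0^{-1/\alpha}\le d_0/n$. If $D_0<d_0$, then $\Delta_0^2\le h^2(1\vee n_0\Delta_0^2)^{-1/\alpha}$. This implies $\Delta_0^2\le2\eta^2(n_0)$, which the second elementary bound covers.

Now let $D_0\ge d_0$. We check \eqref{I1}. The inequality $\Delta_0\le\eps(n_0)$ is equivalent to $\Delta_0\le D_0^{-r/\alpha}$, which settles the last two rows. In the first row,
\[
\Delta_1^2\le n_0A^2/d_0\le h^2d_0^{-1/\alpha},\qquad\Delta_1^2\le D_0^{1-2r/\alpha}/d_0\le d_0^{-2r/\alpha}.
\]
Finally, the first row satisfies the first alternative in \eqref{I2}, and the second row satisfies the second.

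\section{Proof of Theorem \ref{t:low}}
\begin{lemma}\label{l:tv}
For code cells, assume \eqref{C1}--\eqref{C3}, and average over the secrets and the $U_z$. For any two sign vectors $\sigma$ and $\sigma'$, the resulting laws of the source data are within total variation distance $md(2e^{-V}+3/\sqrt{L!})$.
\end{lemma}
\begin{proof}
Call a response \emph{central} if $|y|\le\omega$. This has probability $2p_0\omega$, whatever the covariate and the latent variables. Condition on all covariates and on which responses are central. The law of this information does not depend on $\sigma$, and the $md$ source--cell pairs are conditionally independent.

Fix one pair. Let $\cZ_1$ be the set of its points that have a central response. A binomial variable with mean $\mu$ exceeds $2\mu+V$ with probability at most $e^{-V}$. So, except with probability $2e^{-V}$, the pair has at most $T_0$ observations and $|\cZ_1|\le M\wedge T_1$.

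The central responses can be generated from $b=(b_z)_{z\in\cZ_1}$. A noncentral response $y_i$ at the point $z_i$ has density $1+c_{z_i}\varphi(y_i)$ with respect to $P_*$, the law $P[0,0]$ conditioned on $|y|>\omega$. It therefore suffices to compare the laws of $(b,(y_i))$.

Write ${\rm e}(t)=\exp(2\pi\sqrt{-1}\,t/q)$. With respect to the product of the uniform law and copies of $P_*$, the density of $(b,(y_i))$ is
\[
\sum_{a\in\mathbb F_q^{\cZ_1}}\sum_O k_\sigma(a,O)\,{\rm e}(-a^\top b)\prod_{i\in O}\varphi(y_i),\qquad
k_\sigma(a,O)=E\Big[{\rm e}(a^\top b)\prod_{i\in O}c_{z_i}\Big].
\]
Here $O$ ranges over sets of noncentral observations. The functions multiplying the coefficients are orthogonal and have norm at most $1$. There are three kinds of coefficient.

\emph{(i) $|O|\le L$ and $a=0$.} By \eqref{bc}, the product has degree at most $L$ in the independent variables $U_z+\theta\sigma_z$. By Lemma \ref{l:mom}, the coefficient does not depend on $\sigma$.

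\emph{(ii) $|O|\le L$ and $1\le|a|_0\le2L$.} Fix all the $U_z$. The product is a polynomial of degree at most $L$ in $s$. By \eqref{code}, the character ${\rm e}(-\sum_za_z\phi_z^\top s)$ is nontrivial in more than $L$ coordinates of $s$. Every monomial omits one of those coordinates, so the coefficient is $0$.

\emph{(iii) All others.} Let $l=|O|$, and let $j$ be the number of nonzero entries of $a$ outside $\cZ_O=\{z_i:i\in O\}$. Then $l>L$ or $j>L$. Fix $s$ and $(U_z)_{z\in\cZ_O}$, and average over the other $U_z$. This gives
\[
|k_\sigma(a,O)|\le\omega^l\prod_{z\in\cZ_1\setminus\cZ_O}|E\,{\rm e}(a_zU_z)| .
\]
By Parseval's identity and Lemma \ref{l:mom}, $\sum_{t\ne0}|E\,{\rm e}(tU_z)|^2\le q\theta^2$. There are at most $q^l$ choices of $a$ on $\cZ_O$. By \eqref{C2} and \eqref{C3}, the squared moduli of these coefficients sum to at most
\[
\sum_{l\vee j>L}\frac{(qT_0\omega^2)^l}{l!}\,\frac{(q\theta^2|\cZ_1|)^j}{j!}\le\frac{2e}{L!}.
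\]

The two densities are thus within $2\sqrt{2e/L!}$ in $L_2$, and the laws are within $3/\sqrt{L!}$ in total variation. Sum over the $md$ pairs.
\end{proof}

Take $L=\lceil C\log2N\rceil$ with $C$ large. Then $2^L\ge8H^2N$, and $H$ is polynomial in $\log2N$. Since $md\le4^L$, the distance in Lemma \ref{l:tv} is at most $0.01$.

Use either of the first two rows of the table in Section \ref{s:par}. Up to total variation $0.01$, the source data are independent of $\sigma$. By \eqref{C2} and (T2), the decoding test accepts with probability at most $0.11$. By (T1), the event $\|\wh f-v\|^2>\|v\|^2/100$ has probability greater than $1/2$ on average over the construction. The same then holds for some realization.

This gives the lower bounds $H^{-C}\{\eps^2(n_0)\wedge A\}$ and $H^{-C}\{\eps^2(n_0)\wedge B\}$. The elementary bounds supply $H^{-C}\eps^2(N)$, and they also cover $A=\eta^2(n_0)$ when $n\ge n_0$. The largest of the three terms is at least $H^{-C}\Psi/3$. \qed

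\section{Proof of Theorem \ref{t:lpn}}
Use parity cells with $L=\lceil N^{\iota'}\rceil$. Choose $\iota'>0$ small enough that all the factors $H^{-C}$ in Section \ref{s:par} exceed $N^{-\iota/2}$ for large $N$. Given the elementary bounds, only the third row of the table, with $D_0\ge d_0$, remains.

Suppose that, for infinitely many $N$, an estimator of size $N^{C_0}$ has squared error at most $\|v\|^2/100$ with probability at least $1/2$ throughout $\cP_h(K_2)$. We build a distinguisher for $md$ lists of samples. Either all the lists are LPN samples with independent secrets, or all are uniform. The distinguisher draws $\sigma$ and the target sample, simulates the sources, and applies the decoding test to the estimator.

It first draws all source covariates and decides which responses are central. For central observations in the block, it postpones drawing the label $\phi$. It then treats each source--cell pair with its own list, as follows. It aborts if a pair has more than $T_0$ observations.

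\emph{Noncentral responses.} The mean of $c_z$ over $U_z$ is $w\phi^\top s+w/16$, which does not involve $\sigma$. The required density with respect to $P_*$ is therefore
\[
\frac1V\sum_{l=1}^V\Big\{1+\Big(Vw\,\phi^{(l)}s^{(l)}+\frac w{16}\Big)\varphi(y)\Big\},
\]
where superscripts denote coordinates. Give each noncentral observation an independent uniform index $l$, which selects a component of this mixture.

Given the covariates and indices, the vector $Y_l$ of responses with index $l$ has a density $p_{l,s^{(l)}}$ that depends on one bit of $s$. By \eqref{C2} and $\omega=4Vw$,
\[
\chi^2(p_{l,1},p_{l,0})\le(1+2V^2w^2)^{T_0}-1\le e^{1/16}-1 .
\]
So these two laws are within $1/4$ in total variation.

Draw a provisional uniform secret $\tilde s$ and generate the $Y_l$ from it. Declare coordinate $l$ \emph{free} with probability
\[
\frac{\min\{p_{l,0}(Y_l),\,p_{l,1}(Y_l)\}}{p_{l,\tilde s^{(l)}}(Y_l)}.
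\]
The coordinates are free independently, each with probability at least $3/4$. Given the responses and the set of free coordinates, the free bits are uniform and independent of the other bits. Abort if fewer than $L$ coordinates are free, which has probability at most $e^{-L/4}$.

Define $s$ by replacing the first $L$ free bits of $\tilde s$ with the unknown LPN secret. The joint law of the secret and the responses is unchanged. The distinguisher knows all the other bits of $s$.

\emph{Central responses.} For each one, take a fresh sample from the list. Use its vector as the $L$ chosen coordinates of $\phi$, and draw the other coordinates uniformly. Add to its bit the contribution of the known coordinates. In the LPN case the result is $\phi^\top s+e$ modulo $2$.

Now add an independent bit $e'$ with $E(-1)^{e'}=4\theta\sigma_z$, which is possible because $\theta\le1/4$. Call the result $b$. Since $E(-1)^{e+e'}=2\theta\sigma_z$, the bit $e+e'$ is ${\rm Bernoulli}(\frac12-\theta\sigma_z)$, as \eqref{bc} requires. Draw $y$ on $[-\omega,\omega]$ with density proportional to $1+g_b'$.

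\emph{The advantage.} The probability of an abort is at most $md(e^{-V}+e^{-L/4})=o(1)$, and the distinguisher rejects in that case. With LPN lists, the simulated data otherwise have the law constructed in Section \ref{s:cons}. By (T1), the test accepts with probability at least $0.48-o(1)$. With uniform lists, every $b$ is uniform, so the source data are independent of $\sigma$. By (T2), the test accepts with probability at most $0.1$.

All the densities are piecewise constant. With the parameters stored to polynomially many bits, the digits read by the estimator can be sampled in polynomial time with exponentially small error in total variation. Both $N$ and $md$ are polynomial in $L$. Replacing the lists one at a time gives a polynomial-size distinguisher for a single list, with advantage at least $0.3/(md)$. This contradicts Assumption \ref{lpn}. \qed

\section{Proof of Proposition \ref{p:smooth}}
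Replace $\varphi$ by a smooth odd function supported in $1\le|y|\le3$, with $|\varphi|\le1$ and $\int_0^\infty\varphi=1$. The properties of $P[g,c]$ and the proof of Lemma \ref{l:tv} are unchanged.

(i) Let $\Delta=\eps(n_0)\wedge h$ and $D=\lceil200(1\vee n_0\Delta^2)\rceil$. For a smooth nonzero bump $\psi$ supported in $(0,1)$, set
\[
v(x)=c'\Delta\sum_{i=1}^D\sigma_i\psi(Dx-i+1),\qquad w=c''h .
\]
The Sobolev norm of $v$ of order $r/\alpha$ is $O(c'\Delta D^{r/\alpha})=O(c')$. Take $c''$ and $c'/c''$ small. Then $v$ and $v\pm w$ belong to $\cF$, and the constant function $w$ has $\|w\|_K\le h$.

Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(y)=y$ for $|y|\le1/2$. Give the target the law $P[0,v]$ and the two sources the laws
\[
P_\pm=P\big[\mp(v/w)\chi,\ \pm(w-v^2/w)\big].
\]
By \eqref{quant}, their quantiles are $v\pm w$. Their average is $P[0,0]$, which carries no information about $\sigma$. The Fano argument of (T2), with $\sigma_i$ decoded by the sign of $\langle\wh f,\psi(D\cdot-i+1)\rangle$, gives the bound. If $n=1$, let each source use $P_+$ or $P_-$ according to a fair coin. The source data are then independent of $\sigma$, and the same argument applies.

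(ii) Use code cells with
\[
d_0=1,\qquad\Delta_1=h,\qquad\Delta_0=\eps(n_0)\wedge h^{1+\beta},\qquad D_0=1\vee n_0\Delta_0^2 .
\]
Since $nh\le1$, conditions \eqref{I1} and \eqref{I2} hold. Replace the linear pieces of $g_b$ by rescaled copies of a smooth step, and multiply $g_b$ by $\varsigma=cw^\beta$. The densities then have $\beta$ bounded derivatives.

In \eqref{bc}, replace $w/(4q)$ by $\varsigma w/(4q)$ and put $\theta=4q\nu/(\varsigma w)$. The quantiles are unchanged. With $w=H^{-a}h$ and $\nu=H^{-(\beta+2)a}\Delta_0$, we have $\theta\lesssim qH^{-a}$. So \eqref{C1}--\eqref{C3} hold for large $a$, and the proof of Theorem \ref{t:low} applies. \qed

\section*{References}
\begin{description}\small
\item Adler, R. and Taylor, J. (2007). \emph{Random Fields and Geometry}. Springer.
\item Bai, R., Zhang, Y., Yang, H. and Zhu, Z. (2024). Transfer learning for high-dimensional quantile regression with distribution shift. arXiv:2411.19933.
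\item Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. \emph{Management Science}, 67.
\item Blum, A., Furst, M., Kearns, M. and Lipton, R. (1993). Cryptographic primitives based on hard learning problems. \emph{CRYPTO}.
\item Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. \emph{STOC}.
\item Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
\item Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\item Ehlich, H. and Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. \emph{Mathematische Zeitschrift}, 86.
\item Evgeniou, T. and Pontil, M. (2004). Regularized multi-task learning. \emph{KDD}.
\item Galvao, A., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics}, 218.
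\item Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. \emph{Annals of Statistics}, 50.
\item Huang, J., Wang, M. and Wu, Y. (2022). Estimation and inference for transfer learning with high-dimensional quantile regression. arXiv:2211.14578.
\item Jin, J., Yan, J., Aseltine, R. and Chen, K. (2022). Transfer learning with large-scale quantile regression. arXiv:2212.06693.
\item Kato, K., Galvao, A. and Montes-Rojas, G. (2012). Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics}, 170.
\item Khan, S. and Tamer, E. (2026). Identification in linear quantile panel models. arXiv:2609.10925.
\item Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability}, 33.
\item Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. \emph{Journal of Functional Analysis}, 116.
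\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.
\item Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society B}, 84.
\item Li, S., Zhang, L., Cai, T. T. and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. \emph{Journal of the American Statistical Association}, 119.
\item Rosen, A. (2012). Set identification via quantile restrictions in short panels. \emph{Journal of Econometrics}, 166.
\item Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli}, 17.
\item Wang, C., Wang, C., He, X. and Feng, X. (2023). Transfer learning for kernel-based regression. arXiv:2310.13966.
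\item Wyner, A. (1975). The wire-tap channel. \emph{Bell System Technical Journal}, 54.
\item Zhang, Y. and Zhu, Z. (2025). Transfer learning for high-dimensional quantile regression via convolution smoothing. \emph{Statistica Sinica}, 35.
\end{description}
\end{document}
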